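\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Adaptive Sampling\\ for Multivariate Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sup-norm estimation of a Lipschitz convex function of $d$ variables from adaptively chosen noisy evaluations. The best accuracy attainable at an individual function was previously understood for $d=1$. We determine it in every dimension and at every function, up to a factor polynomial in $d$ and in the logarithm of the sample size. It is governed by two counts: the number of affine pieces needed to approximate the function from below, and the number of vertices needed to approximate it from above. One deterministic policy attains this accuracy and certifies it without knowing either count. Its main step turns a poorly approximated point into a plane that can replace an entire piece of an unknown optimal approximation. The lower bound holds even for a policy designed with the function in hand. As a consequence, the minimax error after $n$ adaptive queries is $n^{-2/(d+4)}$ up to logarithms, whereas nonadaptive designs cannot improve on $n^{-1/(d+2)}$.
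\end{abstract}

\section{Introduction}

Convexity is often the only reliable information about a response surface that is expensive to measure. Examples include a cost function estimated by experiment and a value function estimated by simulation. Such an estimate should be accurate at every point, because it will later be used at points that are not known in advance. The effort this requires is very uneven. A few measurements can determine a large flat region, while a small region near a corner needs measurements of its own. An experimenter who samples sequentially can hope to discover where the effort is needed.

\citet{simchowitz} showed how to do this for functions of one variable. They defined a function-specific complexity, proved that it is a lower bound, and nearly attained it by bisecting intervals. To our knowledge, no counterpart was known for any $d\ge2$. We give one for all $d$. Let $\Gamma(f,\eps)$ be the number of affine pieces plus the number of vertices needed to approximate $f$ within $\eps$ from below and from above, respectively. With unit noise and $n$ queries, the best accuracy at $f$ is the solution of
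\[
\Gamma(f,\eps)\approx n\eps^2,
\]
up to a factor polynomial in $d$ and $\log n$. The gain from adaptivity is visible already in the worst case. For two variables, every nonadaptive design has error of order at least $n^{-1/4}$, and our policy has error $\widetilde O(n^{-1/3})$.

The result has three parts. First, we identify the complexity $\Gamma$, neither of whose two terms can be dropped. Second, we construct a policy whose cost is linear in $\Gamma$, with overhead polynomial in the dimension. Third, we prove a lower bound at each individual function. No smoothness is assumed, and there is no condition on the shapes of the flat regions or the angles between them.

The upper bound maintains a lower and an upper model and refines them where they disagree. The difficulty is in the refinement. A plane that is tangent at a point, up to the measurement error, may stay close to the function only on a thin set. Adding such planes gives no evident comparison with an optimal approximation. We therefore move the point before taking a tangent. Each move is short, and it enlarges a cross-polytope on which the function is nearly affine. When the cross-polytope cannot grow, the tangent plane is accurate on a whole cell of the optimal approximation. Because the moves were short, that cell contains the original point. Applying the same procedure to the convex conjugate finds vertices.

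The lower bound uses two perturbations. One raises a supporting plane, and the other pulls down a point of the graph. A correct policy must sample where each perturbation is visible. Its sampling distribution is therefore a fractional cover for both approximation problems, and rounding this cover bounds $\Gamma$.

\paragraph{Related work.}
Multivariate convex regression has mostly been studied with a passive design and squared loss \citep{balazs,kur}. \citet{bonito} study optimal recovery and sampling numbers for classes of convex functions from point values. \citet{castro} show that active sampling does not improve the squared-loss rate for H\"older classes but does help for piecewise constant functions. Function-specific benchmarks for convex estimation were developed by \citet{cailow}. The closest work is \citet{simchowitz}. In one dimension their logarithmic factors are smaller than ours, and they need no Lipschitz bound.

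With exact measurements, refining an inner and an outer model is the classical sandwich method \citep{rote,lotov}. \citet{daskalakis} give a competitive analysis in the plane. \citet{dobkin} show that the number of exact probes needed to reconstruct a polytope is governed by its vertices plus its facets. Our characterization is an analogue of theirs for noisy measurements and arbitrary convex functions, where faces need not exist and cannot be located exactly. \citet{clarkson} treats the approximation of a known polytope as a covering problem. Among our tools, the coordinate $x+g$ on a monotone graph is due to \citet{minty}. \citet{ai} discretize this coordinate to learn contracts, and Lemma~\ref{lem:minty} uses the same device. Our determinant potential is the one used for barycentric spanners \citep{awerbuch}. We also use the known fact that convex functions can be minimized from inexact values \citep{nemirovski,agarwal,belloni}.

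Sections~\ref{sec:model} and~\ref{sec:results} state the model and results. Sections~\ref{sec:geometry}--\ref{sec:upper} prove the upper bound, and Section~\ref{sec:lower} proves the lower bound. The appendices contain the proofs of two lemmas and of the corollaries.

\section{Model and Complexity Measure}\label{sec:model}

Let $\B$ be the closed Euclidean unit ball of $\R^d$. The domain $X\subseteq\B$ is a known compact convex set with nonempty interior. Let $\F$ be the class of convex $1$-Lipschitz functions on $X$.

\begin{assumption}[Observations]
The unknown function $f$ belongs to $\F$. A query at $x\in X$ returns $f(x)+\xi$. The errors $\xi$ are independent $N(0,\sigma^2)$ variables, and $\sigma\ge0$ is known.
\end{assumption}

A policy chooses each query from past observations, possibly at random, and stops with an estimate $\widetilde f$. Its error is $\|\widetilde f-f\|_\infty$. A Lipschitz constant $L$ and a domain radius $D$ are accommodated by rescaling, which divides both the accuracy and $\sigma$ by $LD$.

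Write $G=\B$ for the set of slopes. The conjugate and the \emph{Fenchel gap} are
\[
f^*(g)=\max_{x\in X}\{g\cdot x-f(x)\},\qquad
\Delta(x,g)=f(x)+f^*(g)-g\cdot x .
\]
Thus $\Delta(x,g)$ is the height of $f$ at $x$ above its supporting plane of slope $g$. The function $f^*$ is convex and $1$-Lipschitz. The gap is nonnegative, and it is convex and $2$-Lipschitz in each argument. Since $f$ extends to a convex $1$-Lipschitz function on $\R^d$, it has a subgradient in $G$ at every point of $X$. Hence
\begin{equation}\label{eq:zero}
\min_{g\in G}\Delta(x,g)=0\quad(x\in X),\qquad
\min_{x\in X}\Delta(x,g)=0\quad(g\in G).
\end{equation}
These properties are unchanged when $(f,X)$ and $(f^*,G)$ are exchanged.

Define the \emph{facet number} and the \emph{vertex number} by
\begin{align*}
N(f,\eps)&=\min\Big\{|Q|:Q\subseteq G,\ \min_{q\in Q}\Delta(x,q)\le\eps\text{ for all }x\in X\Big\},\\
V(f,\eps)&=\min\Big\{|P|:P\subseteq X,\ \min_{p\in P}\Delta(p,g)\le\eps\text{ for all }g\in G\Big\},
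\end{align*}
and let
\[
\Gamma(f,\eps)=N(f,\eps)+V(f,\eps).
\]
The first term is the least number of supporting planes with slopes in $G$ whose maximum is within $\eps$ of $f$. To interpret the second, note that the largest member of $\F$ agreeing with $f$ on $P$ is
\[
x\mapsto\max_{g\in G}\min_{p\in P}\{f(p)+g\cdot(x-p)\}.
\]
Its distance from $f$ is $\max_g\min_p\Delta(p,g)$. So $V$ is the least number of points whose values bound $f$ from above within $\eps$.

Throughout, $c$ and $C$ are positive universal constants that may vary between occurrences. In particular, they do not depend on $d$, $X$, or $f$. A subscript $X$ permits dependence on the domain and its dimension.

\section{Main Results}\label{sec:results}

In both theorems, $\eps\in(0,1/2]$, $\delta\in(0,1/16]$, and $\kappa=2d\log(2/\eps)$.

\begin{theorem}[Upper bound at every function]\label{thm:upper}
There is a deterministic policy, using only $X$, $\sigma$, $\eps$, and $\delta$, with the following property. For every $f\in\F$, with probability at least $1-\delta$, it stops after at most
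\[
\kappa^{C}\,\Gamma\Big(f,\frac{c\,\eps}{\kappa^{6}}\Big)\Big(1+\frac{\sigma^2\log(1/\delta)}{\eps^2}\Big)
\]
queries and returns a maximum of affine functions $\widetilde f$ with $\widetilde f\le f\le\widetilde f+\eps$ on $X$.
\end{theorem}

\begin{proof}[Proof sketch]
Fix optimal sets of slopes and points at the finer accuracy. If the two models disagree, then either $f$ or $f^*$ is poorly approximated at some point. A local search from that point returns a plane that replaces one member of the optimal sets, and no member is replaced twice. The number of rounds is therefore at most $\Gamma$. Each search needs $\kappa^C$ values of $f$ at precision $\eps/\kappa^C$. The proof is in Section~\ref{sec:upper}.
\end{proof}

\begin{theorem}[Lower bound at every function]\label{thm:lower}
Fix $f\in\F$ and a policy, which may depend on $f$. Suppose that under $f$, with probability at least $1/2$, it stops within $n$ queries with error at most $\eps$. Suppose also that under each $h\in\F$ with $\|h-f\|_\infty\le3\eps$, it returns an estimate with error above $\eps$ with probability at most $\delta$. Then
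\[
n\ge\frac{c}{\kappa}\,\Gamma(f,4\eps)\Big(1+\frac{\sigma^2\log(1/\delta)}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Each slope and each point defines an alternative at distance $3\eps$ from $f$. A small random sample from the policy's design meets the support of every perturbation in a net of these alternatives. The sampled points bound $V$, and their subgradients bound $N$. The proof is in Section~\ref{sec:lower}.
\end{proof}

The theorems evaluate $\Gamma$ at different accuracies. For a fixed budget, this difference becomes a factor in the error. Take $\sigma=1$ and define
\[
\rho_n(f)=\inf\{\eps>0:\Gamma(f,\eps)\le n\eps^2\}.
\]

\begin{corollary}[Instance-optimal error]\label{cor:local}
Let $\sigma=1$ and $n\ge16$.
\begin{enumerate}
\item[(a)] One policy makes at most $n$ queries and returns an estimate $\widetilde f$ and a radius $\widetilde r$ such that, for every $f\in\F$, with probability at least $1-1/n$,
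\[
\|\widetilde f-f\|_\infty\le\widetilde r\le(d\log n)^C\rho_n(f).
\]
\item[(b)] Let $f\in\F$ and $\eps=c\,\rho_n(f)/\sqrt{d\log(nd)}$. Every policy with at most $n$ queries has error above $\eps$, with probability more than $1/16$, on some $h\in\F$ with $\|h-f\|_\infty\le3\eps$.
\end{enumerate}
\end{corollary}

Replacing $f$ by $h$ changes $\Delta$ by at most $2\|h-f\|_\infty$, and hence changes $\rho_n$ by at most the same amount. The function $h$ in part~(b) therefore has $\rho_n(h)\asymp\rho_n(f)$.

\begin{corollary}[Worst-case value of adaptivity]\label{cor:minimax}
Fix $X$ and $\sigma=1$. The smallest error that $n$ adaptive queries can guarantee on all of $\F$, with probability $15/16$, is $n^{-2/(d+4)}$ up to constants depending on $X$ and powers of $\log n$. If the query points are chosen before any observation, this error is at least $c_Xn^{-1/(d+2)}$.
\end{corollary}

\noindent\textbf{What changes beyond one dimension?}
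A piecewise linear function on an interval has essentially as many pieces as breakpoints. In higher dimensions the two counts separate. Let $X=\B$ and fix $d\ge2$. For $f=0$ we have $\Delta(x,g)=\|g\|_2-g\cdot x$, so $N=1$, while $V\asymp\eps^{-(d-1)/2}$ because the sphere must be covered by caps of depth $\eps$. For $f(x)=\|x\|_2$ the two values are exchanged. Thus a short max-affine description does not make a function easy to learn, and neither does a short description by vertices. When both are short, the rate is parametric. If $X$ is a polytope and the graph of $f$ is polyhedral with $k$ facets and $v$ vertices, then $\rho_n(f)\le\sqrt{(k+v)/n}$ in every dimension.

\medskip
\noindent\textbf{Interpretation and scope.}
The proof of Theorem~\ref{thm:lower} applies to the task of merely verifying that the unknown function equals a given $f$. Learning a convex function is therefore no harder than verifying it, up to the stated factors in cost and accuracy. The theorems include the noiseless case $\sigma=0$. They count queries, and we do not claim polynomial running time. We have not optimized the exponent $C$.

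\section{Geometry of the Fenchel Gap}\label{sec:geometry}

We begin with a uniform bound on $\Gamma$. Its exponent is classical \citep{dudley,bronshteyn}. The Minty coordinate gives both halves at once.

\begin{lemma}[Worst-case complexity]\label{lem:minty}
For all $f\in\F$ and $\eps>0$, we have $\Gamma(f,\eps)\le2(1+2/\sqrt\eps)^d$.
\end{lemma}

\begin{proof}
To each pair with $\Delta(x,g)=0$, assign $z=x+g\in2\B$. Two such pairs satisfy
\[
\Delta(x,g')+\Delta(x',g)=(x-x')\cdot(g-g')\le\tfrac14\|z-z'\|_2^2 .
\]
Choose a maximal family of pairs whose coordinates $z$ are more than $2\sqrt\eps$ apart. By volume, it has at most $(1+2/\sqrt\eps)^d$ members. By~\eqref{eq:zero} and the display, its slopes are admissible for $N(f,\eps)$ and its points are admissible for $V(f,\eps)$.
\end{proof}

We measure local flatness by second differences. When $x\pm a\in X$, let
\begin{equation}\label{eq:second}
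D(x,a)=f(x+a)+f(x-a)-2f(x)=\Delta(x+a,g)+\Delta(x-a,g)-2\Delta(x,g),
\end{equation}
where the last expression is the same for every $g$. The next lemma shows that a short move preserves old flat directions and supplies a new one.

\begin{lemma}[Short moves]\label{lem:move}
Let $x,y\in X$, $\theta\in(0,1/2]$, and $x'=(1-\theta)x+\theta y$. Call $J=(1-\theta)f(x)+\theta f(y)-f(x')\ge0$ the cost of the move.
\begin{enumerate}
\item[(i)] For every $g\in G$, we have $J\le\Delta(x,g)+\theta\Delta(y,g)$ and $(1-\theta)\Delta(x,g)\le\Delta(x',g)+J$.
\item[(ii)] If $x\pm a\in X$, then $x'\pm(1-\theta)a\in X$ and $D(x',(1-\theta)a)\le D(x,a)+2J$.
\item[(iii)] For $b=\theta(y-x)$, we have $x'\pm b\in X$ and $D(x',b)\le2J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) follows from $\Delta\ge0$ and the identity $(1-\theta)\Delta(x,g)+\theta\Delta(y,g)=\Delta(x',g)+J$. For~(ii), apply convexity at the two points $x'\pm(1-\theta)a=(1-\theta)(x\pm a)+\theta y$ and add. For~(iii), use $x'-b=x$ and apply convexity at $x'+b=(1-2\theta)x+2\theta y$.
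\end{proof}

We also need to find a nearby point at which second differences are small. A random perturbation serves this purpose in \citet{lee}. We use a discrete form of the quadratic perturbation principle \citep{borwein}, which is deterministic.

\begin{lemma}[Penalized ascent]\label{lem:ascent}
Let $0<s\le r$, $W>0$, and $\lambda=W/r^2$. Suppose that $u:2r\B\to\R$ takes values in an interval of length $W$ and can be evaluated with error at most $\lambda s^2/4$. Then $O(dr^2/s^2)$ evaluations suffice to find an evaluated point $w\in r\B$ with
\[
u(w\pm se_i)-u(w)\le\pm2\lambda sw_i+3\lambda s^2\qquad(1\le i\le d).
\]
\end{lemma}

\begin{proof}
Start at $w=0$. Evaluate $u$ at $w$ and at its $2d$ neighbors $w\pm se_i$. If the measured value of $u-\lambda\|\cdot\|_2^2$ is larger at some neighbor by at least $\lambda s^2$, move there and repeat. Each move raises the true value by at least $\lambda s^2/2$. Hence $\lambda\|w\|_2^2\le u(w)-u(0)\le W$ throughout, and there are at most $2W/(\lambda s^2)=2r^2/s^2$ moves. At the end, no neighbor raises the true value by more than $3\lambda s^2/2$. Expanding $\|w\pm se_i\|_2^2$ gives the claim.
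\end{proof}

\section{The Facet--Vertex Algorithm}\label{sec:algorithm}

The algorithm consists of a local search and an outer loop that calls it. We describe both in terms of an \emph{$\eta$-oracle}, which Lemma~\ref{lem:oracle} builds from values of $f$. The oracle answers the following requests.
\begin{enumerate}
\item[(O1)] Given $x\in X$, return a number $\widehat f(x)\in[f(x),f(x)+\eta]$.
\item[(O2)] Given $g\in G$ and a nonempty compact convex $Z\subseteq X$, return $y\in Z$ with $\Delta(y,g)\le\min_Z\Delta(\cdot,g)+\eta$.
\end{enumerate}
It also answers both requests with $(f,X)$ and $(f^*,G)$ exchanged. In particular, by~\eqref{eq:zero}, it can return for any $x$ a slope $g$ with $\Delta(x,g)\le\eta$. The estimate $\widehat\Delta(x,g)=\widehat f(x)+\widehat{f^*}(g)-g\cdot x$ lies in $[\Delta(x,g),\Delta(x,g)+2\eta]$.

For a target accuracy $\eps$, set
\begin{equation}\label{eq:parameters}
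t=\frac{\eps}{10},\qquad K=\Big\lceil d\log_2\frac4t\Big\rceil+1,\qquad
\theta=\frac1{24K},\qquad R=\frac4\theta,\qquad \eta=\frac{t\theta^3}{104^2d^3}.
\end{equation}
Then $d\le K\le C\kappa$ and $c\eps/\kappa^6\le\eta\le\theta t\le t/4$.

A \emph{frame} is a pair $(x,A)$ in which $A$ is an invertible matrix whose columns satisfy $x\pm a_i\in X$. It represents the cross-polytope $\{x+Aw:\|w\|_1\le1\}\subseteq X$. Let $(o,A_0)$ be a frame with the largest absolute determinant. It exists by compactness and depends only on $X$.

Each pass of the search first moves to a point where the slope is well determined relative to the frame. It then asks whether the tangent plane stays close to $f$ at some point far outside the frame. If so, the frame is stretched toward that point. Otherwise the search stops.

\begin{algo}[Facet search from $x_0\in X$]\label{alg:facet}
Set $x=(1-t/4)x_0+(t/4)o$ and $A=(t/4)A_0$. Repeat the following pass.
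\begin{enumerate}
\item Obtain $g_0$ with $\Delta(x,g_0)\le\eta$. Apply Lemma~\ref{lem:ascent} to $u(w)=f(x+Aw)-g_0\cdot Aw$ with
\[
r=\theta/\sqrt d,\qquad W=4\theta t,\qquad s=\sqrt{\eta\theta/(td)} .
\]
With the resulting $w$, replace $x$ by $x+Aw$ and then $A$ by $(1-\theta)A$.
\item Obtain $g$ with $\Delta(x,g)\le\eta$.
\item For each nonempty set $Z_{i,\pm}=\{y\in X:\pm(A^{-1}(y-x))_i\ge R\}$, obtain $y$ from (O2) and compute $\widehat\Delta(y,g)$. If none of these values is at most $4t$, \textbf{return} $g$.
\item Otherwise take a returned $y\in Z_{i,\pm}$ with $\widehat\Delta(y,g)\le4t$, and put $b=\theta(y-x)$. Replace $x$ by $x+b$, replace $a_i$ by $b$, and multiply the other columns by $1-\theta$.
\end{enumerate}
\end{algo}

\emph{Vertex search} from a slope is the same procedure with $(f,X)$ and $(f^*,G)$ exchanged. It returns a point of $X$. The outer loop keeps lower models of both $f$ and $f^*$. The latter is equivalent to an upper model of $f$.

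\begin{algo}[Outer loop]\label{alg:outer}
Start with $P=Q=\emptyset$. With an empty maximum equal to $-\infty$, write
\[
\ell_Q(x)=\max_{q\in Q}\{q\cdot x-\widehat{f^*}(q)\},\qquad
\ell_P(g)=\max_{p\in P}\{g\cdot p-\widehat f(p)\}.
\]
While some $(x,g)\in X\times G$ satisfies $g\cdot x-\ell_Q(x)-\ell_P(g)>\eps$, choose such a pair and do the following.
\begin{enumerate}
\item Run facet search from $x$, add its output $q$ to $Q$, and store $\widehat{f^*}(q)$.
\item Run vertex search from $g$, add its output $p$ to $P$, and store $\widehat f(p)$.
\end{enumerate}
When no such pair remains, return $\widetilde f=\ell_Q$.
\end{algo}

The loop condition involves only stored numbers, so checking it uses no queries.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The proof uses two lemmas. The first compares one search with an approximation that the algorithm never sees. The second gives the cost of the oracle. For a slope $q$, define its \emph{cell} by
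\[
S(q)=\{y\in X:\Delta(y,q)\le2t\}.
\]

\begin{lemma}[One search replaces one facet]\label{lem:capture}
From any $x_0\in X$, Algorithm~\ref{alg:facet} returns a slope $g$ after $O(d^4K^3)$ oracle requests. If $Q^\circ$ is any set admissible for $N(f,\eta)$, then some $q\in Q^\circ$ satisfies
\[
x_0\in S(q)\qquad\text{and}\qquad\Delta(y,g)\le4t\quad\text{for all }y\in S(q).
\]
The symmetric statement holds for vertex search.
\end{lemma}

\begin{lemma}[The oracle from inexact values]\label{lem:oracle}
For $\eta$ as in~\eqref{eq:parameters}, there is $\gamma\ge\eps/\kappa^C$ such that each oracle request can be answered deterministically from at most $\kappa^C$ evaluations of $f$ with arbitrary errors of size at most $\gamma$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:capture} and~\ref{app:oracle}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume first that all oracle answers are valid. Then
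\begin{equation}\label{eq:models}
0\le f(x)-\ell_Q(x)\le\min_{q\in Q}\Delta(x,q)+\eta,\qquad
0\le f^*(g)-\ell_P(g)\le\min_{p\in P}\Delta(p,g)+\eta .
\end{equation}
When the loop stops, \eqref{eq:zero} gives, for every $x\in X$,
\[
\ell_Q(x)\le f(x)=\max_{g\in G}\{g\cdot x-f^*(g)\}\le\max_{g\in G}\{g\cdot x-\ell_P(g)\}\le\ell_Q(x)+\eps .
\]
So the output is correct.

To count rounds, fix sets $Q^\circ$ and $P^\circ$ attaining $N(f,\eta)$ and $V(f,\eta)$. Call $q^\circ\in Q^\circ$ \emph{settled} if $\min_{q\in Q}\Delta(y,q)\le4t$ for all $y\in S(q^\circ)$. Define settled members of $P^\circ$ symmetrically. Since $P$ and $Q$ only grow, a settled member stays settled.

Let $(x,g)$ be the pair chosen in some round. Since $f(x)+f^*(g)\ge g\cdot x$, the loop condition and~\eqref{eq:models} imply
\[
\min_{q\in Q}\Delta(x,q)+\min_{p\in P}\Delta(p,g)>\eps-2\eta\ge8t .
\]
Suppose the first minimum exceeds $4t$. The member of $Q^\circ$ supplied by Lemma~\ref{lem:capture} has $x$ in its cell, so it was not settled before this round. It is settled once the output of facet search joins $Q$. If instead the second minimum exceeds $4t$, a new member of $P^\circ$ is settled. Hence there are at most $\Gamma(f,\eta)$ rounds. By the two lemmas, the algorithm needs $M\le\kappa^C\Gamma(f,\eta)$ evaluations of precision $\gamma$.

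We obtain the $j$th evaluation by averaging $1+\lceil2\sigma^2\gamma^{-2}\log(4j^2/\delta)\rceil$ fresh observations. Given the past, its error exceeds $\gamma$ with probability at most $\delta/(2j^2)$. With probability at least $1-\delta$, no evaluation fails and the argument above applies. If a failure makes some step undefined, the policy simply stops. Finally, Lemma~\ref{lem:minty} gives $\log M\le\kappa^C$. Summing the sample sizes and using $\eta\ge c\eps/\kappa^6$ proves the theorem.
\end{proof}

\section{A Lower Bound at Every Function}\label{sec:lower}

The proof does not require a packing of disjoint perturbations. It builds the two approximations directly from the policy's design.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Truncate the policy after $n$ queries, and pad it with arbitrary queries if it stops earlier. Let $E$ be the event that the original policy stops within $n$ queries with $\|\widetilde f-f\|_\infty\le\eps$. Let $\mu(U)$ be the expected number of the $n$ queries that fall in $U\subseteq X$ under $f$.

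Consider $h\in\F$ with $\|h-f\|_\infty=3\eps$, and let $U_h=\{x:h(x)\ne f(x)\}$. By hypothesis, $\PP_f(E)\ge1/2$ and $\PP_h(E)\le\delta$. Run the policy under $f$ and $h$ with the same noise and internal randomness. The runs coincide unless the first one queries $U_h$, so $\mu(U_h)\ge1/2-\delta\ge1/4$. If $\sigma>0$, the chain rule for relative entropy and data processing also give
\[
\frac{9\eps^2}{2\sigma^2}\,\mu(U_h)\ge D_{\rm KL}(\PP_f\Vert\PP_h)\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .
\]
Therefore
\begin{equation}\label{eq:mass}
\mu(U_h)\ge b:=\max\Big\{\frac14,\ \frac{\sigma^2\log(1/\delta)}{18\eps^2}\Big\}.
\end{equation}

We use two families of alternatives. For $g\in G$, raise the supporting plane of slope $g$:
\[
h_g(y)=\max\{f(y),\ g\cdot y-f^*(g)+3\eps\}=f(y)+(3\eps-\Delta(y,g))_+ .
\]
Then $h_g\in\F$, and $\|h_g-f\|_\infty=3\eps$ by~\eqref{eq:zero}. Every $y\in U_{h_g}$ has $\Delta(y,g)<3\eps$.

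For $x\in X$, pull the graph down at $x$:
\[
h^x(y)=\max_{g\in G}\big\{g\cdot y-f^*(g)-(3\eps-\Delta(x,g))_+\big\}.
\]
This function is in $\F$, and
\[
f(y)-h^x(y)=\min_{g\in G}\big\{\Delta(y,g)+(3\eps-\Delta(x,g))_+\big\}.
\]
By~\eqref{eq:zero}, the right side lies in $[0,3\eps]$ and equals $3\eps$ at $y=x$. If it is positive, then every $g$ with $\Delta(y,g)=0$ has $\Delta(x,g)<3\eps$.

Take $(\eps/2)$-nets $X_0\subseteq X$ and $G_0\subseteq G$, each of size at most $(5/\eps)^d$. Draw
\[
m=\big\lceil(n/b)\log\big(3(5/\eps)^d\big)\big\rceil
\]
independent points from $\mu/n$. By~\eqref{eq:mass}, they all miss a given $U_h$ with probability at most $e^{-mb/n}$. A union bound gives a set $P$ of at most $m$ points that meets $U_{h_g}$ for all $g\in G_0$ and $U_{h^x}$ for all $x\in X_0$.

Since $\Delta$ is $2$-Lipschitz in each argument, $P$ is admissible for $V(f,4\eps)$. Choose for each $y\in P$ a slope $g$ with $\Delta(y,g)=0$. These slopes are admissible for $N(f,4\eps)$. Finally, \eqref{eq:mass} implies $n\ge b$, so $\Gamma(f,4\eps)\le2m\le C\kappa n/b$. Rearranging proves the theorem.
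\end{proof}

\section{Conclusion}

The cost of learning a convex function by adaptive sampling is determined by its approximate numbers of facets and vertices. One policy attains the resulting error at every function, within a factor polynomial in $d$ and $\log n$, and reports a valid confidence band. In the worst case, adaptivity improves the error exponent from $1/(d+2)$ to $2/(d+4)$.

Two questions remain. The first is whether the accuracy at which Theorem~\ref{thm:upper} evaluates $\Gamma$ can be a constant multiple of $\eps$. The second is when the disagreement between the two models can be located in time polynomial in the dimension.

\appendix

\section{Proof of the Facet Search Lemma}\label{app:capture}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Call a frame \emph{flat} if $D(x,a_i)\le t$ for all $i$. We first analyze Step~1 from a flat frame. We then show that all frames are flat and that the search stops. Last, we identify the facet it replaces.

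\emph{Step 1 from a flat frame.}
By~\eqref{eq:second}, nonnegativity, and convexity, every slope $q$ satisfies
\begin{equation}\label{eq:cross}
\Delta(x+Av,q)\le t+2\Delta(x,q)\qquad\text{whenever }\|v\|_1\le1 .
\end{equation}
If $\|w\|_2\le2r$, then $\|w\|_1\le2\theta$, and convexity gives
\[
0\le\Delta(x+Aw,g_0)\le\eta+2\theta(t+2\eta)\le4\theta t=W .
\]
The function $u(w)$ differs from $\Delta(x+Aw,g_0)$ by a constant. Also $\lambda=4td/\theta$, $\lambda s^2=4\eta$, and $s^2/r^2=\eta/(\theta t)\le1$. So Lemma~\ref{lem:ascent} applies with the values supplied by (O1). It uses $O(d\theta t/\eta)=O(d^4K^2)$ requests.

Let $x'=x+Aw$ be the new point. Adding the two inequalities of Lemma~\ref{lem:ascent} gives $D(x',sa_i)\le6\lambda s^2=24\eta$. If $\Delta(x',q)\le\eta$ and $\Delta(x',g)\le\eta$, then
\begin{align*}
0&\le\Delta(x'+sa_i,q)+\Delta(x'-sa_i,g)\\
&=D(x',sa_i)+\Delta(x',q)+\Delta(x',g)-s(q-g)\cdot a_i\le26\eta-s(q-g)\cdot a_i .
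\end{align*}
Exchanging $q$ and $g$ and summing over $i$, we obtain
\begin{equation}\label{eq:isolated}
\|A^\top(q-g)\|_1\le\frac{26d\eta}{s}=\frac{t\theta}{4}=\frac tR .
\end{equation}
This bound remains true when $A$ is replaced by $(1-\theta)A$.

Step~1 is a move in the sense of Lemma~\ref{lem:move}, toward $y=x+Aw/\theta$, and $\|w/\theta\|_1\le1$. Choose $q$ with $\Delta(x,q)=0$. Then~\eqref{eq:cross} and Lemma~\ref{lem:move}(i) bound the cost of this move by $\theta t$.

\emph{Flatness and termination.}
Step~4 is also such a move. Since $\Delta(y,g)\le\widehat\Delta(y,g)\le4t$, its cost is at most $\eta+4\theta t\le5\theta t$. By Lemma~\ref{lem:move}(ii) and~(iii), both steps keep the points $x\pm a_i$ in $X$.

Step~1 multiplies $|\det A|$ by $(1-\theta)^d$. Step~4 multiplies it by
\[
(1-\theta)^{d-1}\,\theta\,\big|(A^{-1}(y-x))_i\big|\ge4(1-\theta)^{d-1}.
\]
Hence $A$ stays invertible, and a complete pass multiplies $|\det A|$ by at least $4(1-2d\theta)\ge2$.

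The initial pair is a frame by convexity of $X$. Its columns have norm at most $t/4$, so its second differences are at most $t/2$. If $\Sigma$ is the total cost of the moves made so far, Lemma~\ref{lem:move}(ii) and~(iii) give $D(x,a_i)\le t/2+2\Sigma$. By induction, during the first $K$ passes we have
\[
\Sigma\le6K\theta t=t/4,
\]
and every frame is flat. After $K$ complete passes we would have $|\det A|\ge2^K(t/4)^d|\det A_0|>|\det A_0|$, contrary to the choice of $A_0$. So the search returns within $K$ passes, after $O(d^4K^3)$ requests.

\emph{The replaced facet.}
Let $(x,A)$ be the final frame and $g$ the returned slope. Choose $q\in Q^\circ$ with $\Delta(x,q)\le\eta$. Apply Lemma~\ref{lem:move}(i) backward through the at most $2K$ moves. The initial center $x_1$ then satisfies
\[
\Delta(x_1,q)\le(1-\theta)^{-2K}(\eta+\Sigma)\le2(t/4+t/4)=t .
\]
Since $\|x_1-x_0\|_2\le t/2$, it follows that $\Delta(x_0,q)\le2t$. That is, $x_0\in S(q)$.

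Now take $y\in S(q)$ with $\|A^{-1}(y-x)\|_\infty\le R$. The bound~\eqref{eq:isolated} applies to $q$ and $g$, so
\begin{equation}\label{eq:transfer}
\Delta(y,g)=\Delta(y,q)+\Delta(x,g)-\Delta(x,q)+(q-g)\cdot(y-x)\le3t+\eta .
\end{equation}
The set $S(q)$ is convex and contains $x$. If it had a point with $\|A^{-1}(y-x)\|_\infty>R$, it would also have one with this norm equal to $R$. That point lies in some $Z_{i,\pm}$ and satisfies~\eqref{eq:transfer}. Step~3 would then have found a value $\widehat\Delta\le3t+4\eta\le4t$ and would not have returned. Hence~\eqref{eq:transfer} holds on all of $S(q)$, which proves the claim.

The argument uses only the properties listed in Section~\ref{sec:model} as symmetric, so it also applies to vertex search.
\end{proof}

\section{Construction of the Oracle}\label{app:oracle}

Results of the following kind go back to \citet{nemirovski}. We include a proof because we need the tolerated error to be nearly linear in the target accuracy. It uses two facts about a convex body $Z\subset\R^d$. There are affine coordinates in which its centroid is $0$ and $\B\subseteq Z\subseteq d\B$ \citep{kls}. Every closed halfspace containing the centroid contains at least a fraction $1/e$ of its volume \citep{grunbaum}.

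\begin{lemma}[Minimization from inexact values]\label{lem:minimize}
Let $\alpha\in(0,1/2]$ and $H=2d\log(2/\alpha)$. Let $\phi$ be continuous and convex on a known nonempty compact convex $Z\subset\R^d$, with $\max\phi-\min\phi\le4$. A deterministic procedure finds $y\in Z$ with $\phi(y)\le\min\phi+\alpha$ from at most $H^C$ evaluations with error at most $\alpha/H^C$.
\end{lemma}

\begin{proof}
Working in the affine hull, we may assume that $Z$ has nonempty interior, since a single point is trivial. Put
\[
a=\frac\alpha5,\qquad W=\log\frac{10}a,\qquad r=\frac1{4d},\qquad\lambda=\frac W{r^2},\qquad s=\frac1{16d^2\lambda^2},
\]
and use evaluations with error at most $a\lambda s^2/4\le a$. One evaluation gives an interval of length $10$ containing $\phi(Z)$. For $m$ in this interval, we describe a test that either returns $y$ with $\phi(y)\le m+3a$ or certifies $\min\phi>m-a$. Bisection on $m$ down to length $a$ then proves the lemma with $O(W)$ tests.

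The test returns any point whose measured value is at most $m+2a$. Until this happens, all evaluated points have $\phi-m\ge a$. The test maintains a convex body $Z'$ with $\{\phi\le m\}\subseteq Z'\subseteq Z$, starting from $Z$. Choose coordinates in which $Z'$ has centroid $0$ and $\B\subseteq Z'\subseteq d\B$. The function $u=\log\max\{\phi-m,a\}$ takes values in an interval of length $W$ and can be evaluated within $\lambda s^2/4$. Let $w$ be the point given by Lemma~\ref{lem:ascent}.

Let $v$ be a subgradient of $\phi$ at $w$, divided by $\phi(w)-m$. Put $z_\pm=\pm2\lambda sw_i+3\lambda s^2$, so that $|z_\pm|\le\lambda s\le1$. Then
\[
1\pm sv_i\le\frac{\phi(w\pm se_i)-m}{\phi(w)-m}\le e^{z_\pm}\le1+z_\pm+z_\pm^2 .
\]
Thus $|v_i-2\lambda w_i|\le4\lambda^2s$ for each $i$. If $\phi(y)\le m$, then $v\cdot(y-w)\le-1$ and $\|y-w\|_1\le2d^2$. Therefore
\[
2\lambda\,w\cdot(y-w)\le-1+8d^2\lambda^2s<0 .
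\]
If $w=0$, no such $y$ exists, and the test certifies. Otherwise let $\nu=w/\|w\|_2$. Every such $y$ has $\nu\cdot y\le r$, so we replace $Z'$ by $Z'\cap\{\nu\cdot y\le r\}$ and repeat.

The map $y\mapsto(1-r)y+r\nu$ sends $Z'\cap\{\nu\cdot y\ge0\}$ into $Z'\cap\{\nu\cdot y\ge r\}$. Each cut therefore removes at least a fraction $(1-r)^d/e>1/4$ of the volume. If $\min\phi\le m-a$, then $\{\phi\le m\}$ contains the copy of $Z$ contracted by the factor $a/4$ about a minimizer. After more than $4d\log(4/a)$ cuts, $Z'$ is too small to contain this copy, and the test certifies. The number of evaluations and the factor $4/(\lambda s^2)$ are polynomial in $d$ and $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $k=d\lceil\log_2(8\sqrt d/\eta)\rceil$ and $\alpha=\eta/(8k)$. If $\psi$ is a known convex $1$-Lipschitz function, then $f+\psi$ varies by at most $4$ on $X$. Lemma~\ref{lem:minimize} finds an $\alpha$-minimizer of $f+\psi$ over any nonempty compact convex subset of $X$. One more evaluation estimates the minimum within $2\alpha$.

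Request (O1) needs one evaluation, shifted upward by its error bound. Request (O2) is the case $\psi(y)=-g\cdot y$. The same choice over all of $X$ estimates $f^*(g)$ within $2\alpha$. Adding $2\alpha$ gives a valid $\widehat{f^*}(g)$.

It remains to minimize $\Delta(x,\cdot)$ over a compact convex $Z\subseteq G$. By the minimax theorem,
\[
m(Z):=\min_{g\in Z}\{f^*(g)-g\cdot x\}=-\min_{y\in X}\Big\{f(y)+\max_{g\in Z}g\cdot(x-y)\Big\}.
\]
The inner maximum is a known convex $1$-Lipschitz function of $y$. So we can estimate $m$ within $2\alpha$ on every nonempty compact convex subset of $G$. Starting from $[-1,1]^d$, halve a box $k$ times, cycling through the coordinates. Among the closed halves that meet $Z$, keep one whose intersection with $Z$ has the smallest estimate of $m$. Each step increases the true minimum by at most $4\alpha$. The final box has diameter at most $\eta/4$, and the objective is $2$-Lipschitz. Any point of $Z$ in this box is therefore optimal within $4\alpha k+\eta/2=\eta$.

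Finally, $k\le\kappa^C$ and $\alpha\ge\eps/\kappa^C$, which gives the stated count and precision.
\end{proof}

\section{Proofs of the Corollaries}

Since $\Gamma\ge2$ and $\Delta\le4$, we have $n^{-1/2}\le\rho_n(f)\le4$. Since $\Gamma(f,\cdot)$ is nonincreasing, the inequality $\Gamma(f,\eps)\le n\eps^2$ holds for $\eps>\rho_n(f)$ and fails for $\eps<\rho_n(f)$.

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Write $\rho=\rho_n(f)$.

(a) First make one query. With probability at least $1-2/n^2$, the observed constant is within $2+2\sqrt{\log n}$ of $f$ everywhere. Then run the policy of Theorem~\ref{thm:upper} with $\delta=n^{-3}$ and $\eps_j=2^{-j}$ for $j=1,\dots,\lceil\log_2n\rceil$, until the budget is exhausted. Report the last completed estimate and its accuracy, or the initial constant and its radius if no run finishes. All the guarantees hold together with probability at least $1-1/n$.

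Choose $\Lambda=(d\log n)^C\ge2\lceil\log_2n\rceil$ so large that run $j$ uses at most $\Lambda\,\Gamma(f,\eps_j/\Lambda)\eps_j^{-2}$ queries. If $\eps_j>\Lambda\rho$, this is at most $n/\Lambda$, so all such runs finish. When $\Lambda\rho<1/2$, the reported radius is therefore at most $2\Lambda\rho$. When $\Lambda\rho\ge1/2$, it is at most $2+2\sqrt{\log n}\le(4+4\sqrt{\log n})\Lambda\rho$.

(b) For $c\le1/8$ we have $\eps\le1/2$ and $4\eps\le\rho/2$. Hence
\[
\Gamma(f,4\eps)\ge\Gamma(f,\rho/2)>\frac{n\rho^2}4=\frac{n\eps^2d\log(nd)}{4c^2}.
\]
Also $\log(2/\eps)\le\log(nd)+\log(2/c)$. If the claim failed, Theorem~\ref{thm:lower} would apply with $\delta=1/16$. For a universal $c_0>0$ that does not depend on $c$, it would give
\[
n\ge\frac{c_0\,n\log(nd)}{c^2\big(\log(nd)+\log(2/c)\big)} .
\]
This is false when $c$ is a sufficiently small universal constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
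Lemma~\ref{lem:minty} gives $\rho_n(f)\le C_Xn^{-2/(d+4)}$ for all $f\in\F$. For $f(x)=\|x\|_2^2/2$, two points with $\Delta(x,g)\le\eps$ and $\Delta(y,g)\le\eps$ satisfy
\[
\tfrac18\|x-y\|_2^2=\tfrac12\Delta(x,g)+\tfrac12\Delta(y,g)-\Delta\big(\tfrac{x+y}2,g\big)\le\eps .
\]
By volume, $N(f,\eps)\ge c_X\eps^{-d/2}$, so $\rho_n(f)\ge c_Xn^{-2/(d+4)}$. Corollary~\ref{cor:local} now gives the adaptive rate.

Suppose a nonadaptive policy guarantees error $\eps\le1/2$ with probability $15/16$. Its design measure $\mu$ is the same for all functions. The domain contains at least $c_X\eps^{-d}$ points $z$ at mutual distance more than $6\eps$. For each of them, apply~\eqref{eq:mass} to $f(x)=\|x-z\|_2$ and $h=\max\{f,3\eps\}$. The ball of radius $3\eps$ about $z$ must have $\mu$-mass at least $c\eps^{-2}$. These balls are disjoint, so $n\ge c_X\eps^{-d-2}$.
\end{proof}

\end{document}
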